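# MINIMAX $L^1$ RATES UNDER STRONG MIXING: FUNCTIONAL REGRESSION AND DENSITIES ON $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We find the order of the minimax $L^1$ risk for estimating a Hölder regression function from a stationary strong mixing sample, for every prescribed decrease rate of the mixing coefficients. The responses are bounded. The covariates have an arbitrary distribution on a totally bounded subset of a normed space, whose packing numbers satisfy a mild regularity condition. The same formula gives the minimax risk for compactly supported Hölder densities on $\mathbb R^d$. Under uniform small ball bounds, we also prove that kernel estimators are $L^1$ consistent with the bandwidths of the independent case when $\sum_k\alpha(k)/k<\infty$, and that this condition is sharp among regular mixing rates.

KEYWORDS: functional data, regression estimation, density estimation, strong mixing, minimax risk.

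AMS SUBJECT CLASSIFICATION (2020): 62G08, 62G07, 62R10, 62C20.

## 1. Introduction

Functional observations are often collected over time, so it is natural to ask how much dependence a nonparametric estimator can bear. Kernel estimators for strong mixing functional data have been studied by Ferraty, Vieu [8], Masry [12], Oliveira [14] and, recently, Schafgans, Zinde-Walsh [17]. These authors give sufficient conditions under which the estimator behaves, at a given point, as it does for independent data. The conditions require a fast decrease of the mixing coefficients: for $\alpha(k)\sim k^{-\beta}$, the convergence theorem of [14] assumes $\beta>15/4$. For independent functional data the optimal rates are typically logarithmic (see Biau, Cérou, Guyader [1] and Meister [13]), which suggests that much less should be needed when the error is integrated.

In $\mathbb R^d$, the integrated variance of a kernel density estimator is at most of order $(nh^d)^{-1}\sum_{k<n}\alpha(k)$ (see Rio [15], Section 1.5). For summable coefficients this gives the rate of the independent case. For $\beta<1$ and smoothness $s$ it gives $n^{-\beta s/(2s+d)}$. Related bounds, for absolute regularity and variants of it, are due to Viennet [19] and Dedecker, Merlevède [5]. Deb, Mukherjee [4] treat nonsummable absolute regularity coefficients through Berbee's coupling, which is not available under strong mixing. To our knowledge, the minimax $L^1$ risk has not been determined for nonsummable strong mixing coefficients, even on the real line.

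The present article determines it. Suppose that $\alpha(k)\le a(k)$, where $a$ is any sequence decreasing to zero. Suppose also that the responses are bounded, that the regression function is $s$-Hölder, and that the covariates have any distribution on a set with regular packing numbers $N(h)$. We prove that the minimax $L^1$ risk has the order of the smallest $\delta$ such that
$$
n\delta^2\ \ge\ N(\delta^{1/s})\Big(1+\sum_{k:\,a(k)>\delta}a(k)\Big).
$$
Thus only the mixing coefficients larger than the desired accuracy matter. The constants do not depend on $a$, and neither does the estimator. In dimension $d$, with $a(k)=k^{-\beta}$ and $\beta<1$, the rate is $n^{-1/(1+1/\beta+d/s)}$. This is strictly faster than the rate quoted above, and it is also the minimax rate for compactly supported Hölder densities. For functional data with $\log N(h)\asymp h^{-p}$, the rate of the independent case is preserved if and only if $a(k)=O((\log k)^{-s/p})$. Under uniform small ball bounds we obtain the corresponding upper bound for the kernel estimators of [14], and identify the regular mixing rates for which the usual bandwidth condition suffices. All our results concern integrated errors, and none restricts the joint distribution of pairs of observations.

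The main tool is an inequality for averages in a Hilbert space. We split a sum recursively, each time at a place where the two sides are almost uncorrelated, and discard a stretch of observations only when it has too many unsuitable places. This keeps the total discarded proportion of order $\alpha(k)$, however many levels the recursion has. The idea that strong mixing gives small correlations outside small sets is due to Bradley [2], and recursive moment bounds under small correlations go back to Ibragimov [10].

## 2. Definitions and assumptions

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary. The $Y_i$ take values in $[0,1]$, and the $X_i$ in a Borel subset $\mathcal X$ of a separable normed space. Write $\mu$ for the distribution of $X_i$ and $r(x)=\mathbb E(Y_i\mid X_i=x)$. For two $\sigma$-algebras put
$$
\alpha(\mathcal A,\mathcal A')=\sup_{A\in\mathcal A,\,A'\in\mathcal A'}|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|.
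$$
The coefficient $\alpha(k)$ of a stationary sequence is this quantity for the $\sigma$-algebras generated by the terms with index $\le0$ and $\ge k$.

Throughout, $a(k)$, $k\ge1$, is a nonincreasing sequence in $[0,1]$ with limit zero. For $\delta\in(0,1]$ let $k_\delta$ be the first $k\geq1$ such that $a(k)\le\delta$, and define
$$
v(\delta)=1+\sum_{1\le k<k_\delta}a(k),\qquad\text{so that}\qquad \delta k_\delta\le v(\delta)\le k_\delta. \tag{1}
$$
Given $s>0$ and a nonincreasing function $N\ge1$, put
$$
\varepsilon_n(N)=\inf\big\{\delta\in(0,1]:\ n\delta^2\ge N(\delta^{1/s})\,v(\delta)\big\}, \tag{2}
$$
with $\inf\emptyset=1$. The inequality in (2) holds for $\varepsilon_n(N)<\delta\le1$ and fails for $\delta<\varepsilon_n(N)$. Moreover $\varepsilon_n(N)\ge n^{-1/2}$. When $\mathcal X$ is totally bounded, $N_{\mathcal X}(h)$ is the largest number of points of $\mathcal X$ with mutual distances greater than $h$.

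The minimax results use the following assumptions.

**(α1):** $\alpha(k)\le a(k)$ for every $k\ge1$.

**(R1):** $s\in(0,1]$, and $r:\mathcal X\to[0,1]$ satisfies $|r(x)-r(x')|\le\|x-x'\|^s$.

**(N1):** There is $c_*\ge1$ such that $N(c_*h)\le c_*N(h)^{1-h^{s/3}}$ for every $h\in(0,1]$.

Assumption **(N1)** is automatic if $\log N(h)=O(h^{-s/3})$, so it holds for every bounded finite dimensional set. It also holds if $\log N(h)\asymp h^{-p}$ for some $p>0$, as for Hölder balls of curves with the uniform norm.

The kernel estimators of [14] are
$$
\widehat f_n(x)=\frac1{n\phi(h)}\sum_{i=1}^nK\Big(\frac{\|x-X_i\|}h\Big),\qquad
\widehat g_n(x)=\frac1{n\phi(h)}\sum_{i=1}^nY_iK\Big(\frac{\|x-X_i\|}h\Big),
$$
and $\widehat r_n=\widehat g_n/\widehat f_n$, where $0/0=0$. Two further assumptions are needed only for these estimators.

**(K1):** $K$ is measurable, $0\le K\le M$, and $K$ vanishes outside $[0,1]$.

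**(D1):** $\phi$ is nondecreasing with values in $(0,1]$, and there are $c_1,c_2,h_0>0$ such that, for $h\le h_0$ and $\mu$-almost every $x$,
$$
\mathbb EK\Big(\frac{\|x-X_1\|}h\Big)\ge c_1\phi(h),\qquad \mathrm P(\|x-X_1\|\le h)\le c_2\phi(h).
$$

The assumptions of [14] imply **(D1)** when the functional density defined there is bounded away from zero and infinity on the support of $\mu$.

Quotients will be handled as follows. If $0\le\widehat g\le\widehat p$ and $p>0$, then
$$
p\,\Big|\frac{\widehat g}{\widehat p}-\frac gp\Big|=\Big|\frac{\widehat g}{\widehat p}(p-\widehat p)+\widehat g-g\Big|\le|\widehat p-p|+|\widehat g-g|. \tag{3}
$$

The pair formed by a sequence and an independent copy of it has mixing coefficients at most $2\alpha(k)$ (Bradley [3], Theorem 5.1). We will also use the classical bound $|\mathrm{Cov}(U,U')|\le4\alpha(\sigma(U),\sigma(U'))$, for real variables bounded by one, and its vector version.

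**Lemma 2.1** (Dehling, Philipp [6], Lemma 2.2). *Let $U,U'$ be bounded random elements of a separable Hilbert space $H$, and let $\gamma=\alpha(\sigma(U),\sigma(U'))$. Then $|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|$ is bounded by each of*
$$
10\gamma\,\operatorname{ess\,sup}\|U\|_H\,\operatorname{ess\,sup}\|U'\|_H,\qquad 15\gamma^{1/2}\big(\mathbb E\|U\|_H^4\;\mathbb E\|U'\|_H^4\big)^{1/4}.
$$

## 3. An inequality for strong mixing samples

In this section $H$ is a separable real Hilbert space, and $|\cdot|_*$ is a seminorm such that $|u|_*\le\|u\|_H$. In the applications these will be an $L^2$ space and the $L^1$ norm. The letter $C$ denotes absolute constants.

We begin with a version of Bradley's principle [2] adapted to filtrations.

**Lemma 3.1.** *Let $(\mathcal A_l^-)_{l\ge1}$ and $(\mathcal A_l^+)_{l\ge1}$ be increasing sequences of sub-$\sigma$-algebras of $\mathcal A^-$ and $\mathcal A^+$, where $\alpha(\mathcal A^-,\mathcal A^+)\le\gamma$. For each $\theta\in(0,1)$ there are increasing sequences of events $\Gamma_l^\pm\in\mathcal A_l^\pm$ such that, for all $l,l'$,*
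$$
\mathrm P(\Gamma^-_l\cup\Gamma^+_{l'})\le4\gamma/\theta^2,
$$
*and, for all $A\in\mathcal A_l^-$ and $A'\in\mathcal A^+_{l'}$,*
$$
\mathrm P\big((A\cap A')\setminus(\Gamma_l^-\cup\Gamma_{l'}^+)\big)\le\mathrm P(A)\mathrm P(A')+2\theta\big(\mathrm P(A)+\mathrm P(A')\big). \tag{4}
$$

*Proof:* Consider the pairs $(A,A')\in\mathcal A^-\times\mathcal A^+$ such that
$$
\mathrm P(A\cap A')>\mathrm P(A)\mathrm P(A')+\theta\big(\mathrm P(A)+\mathrm P(A')\big). \tag{5}
$$
Choose a maximal family $(A_j,A_j')$ of such pairs in which the $A_j$ are disjoint and the $A_j'$ are disjoint. It is countable, as these events have positive probability. For a finite subfamily and any signs $e_j$, the covariance of $\sum e_j1_{A_j}$ and $\sum e_j1_{A'_j}$ is at most $4\gamma$. Averaging over the signs gives $\sum_j\mathrm{Cov}(1_{A_j},1_{A_j'})\le4\gamma$. Hence $\Gamma^-=\bigcup A_j$ and $\Gamma^+=\bigcup A_j'$ satisfy
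$$
\mathrm P(\Gamma^-)+\mathrm P(\Gamma^+)\le4\gamma/\theta.
$$
By maximality, (5) fails whenever $A$ is disjoint from $\Gamma^-$ and $A'$ is disjoint from $\Gamma^+$.

Put $\Gamma_l^\pm=\{\max_{j\le l}\mathrm P(\Gamma^\pm\mid\mathcal A_j^\pm)>\theta\}$. Doob's inequality gives the first assertion. In proving (4) we may suppose that $A$ is disjoint from $\Gamma_l^-$ and $A'$ from $\Gamma_{l'}^+$. Then $\mathrm P(A\cap\Gamma^-)\le\theta\mathrm P(A)$ and $\mathrm P(A'\cap\Gamma^+)\le\theta\mathrm P(A')$. Since (5) fails for the pair $(A\setminus\Gamma^-,A'\setminus\Gamma^+)$, (4) follows. ∎

The next lemma is the core of the argument.

**Lemma 3.2.** *Let $\eta=(\eta_j)_{j\in\mathbb Z}$ be a bounded strictly stationary sequence in $H$ with the same distribution as $-\eta$. Suppose that $|\eta_j|_*\le b$ and that the mixing coefficient of $\eta$ at lag one is at most $\gamma\le1$. Put*
$$
\sigma^2=\mathbb E\|\eta_1\|_H^2+\gamma^{1/2}\big(\mathbb E\|\eta_1\|_H^4\big)^{1/2}.
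$$
*Then, for every $m\ge1$, there is a random element $V$ of $H$ such that*
$$
\mathbb E\Big|\sum_{j=1}^m\eta_j-V\Big|_*\le C\gamma bm,\qquad \mathbb E\|V\|_H^2\le C\sigma^2m^{1+C\sqrt\gamma}.
$$

*Proof:* We construct $V$ by recursive splitting and bound what is discarded. We then derive recursions for the fourth and second moments of $V$, and solve them.

**Step 1. The construction.** Work on the sequence space $H^{\mathbb Z}$. Apply Lemma 3.1 with
$$
\mathcal A_l^-=\sigma(\eta_{1-l},\dots,\eta_0),\qquad \mathcal A_l^+=\sigma(\eta_1,\dots,\eta_l),\qquad \theta=(20\cdot21^4)^{-1}.
$$
Replace each $\Gamma_l^\pm$ by its union with its image under $\eta\mapsto-\eta$. This preserves (4), and now $\mathrm P(\Gamma_l^-\cup\Gamma_{l'}^+)\le C\gamma$.

Let $I=\{u+1,\dots,u+m\}$. A *cut* of $I$ is an integer $t=u+l$ with $1\le l<m$. It divides $I$ into a left part $I_t'$ of length $l$ and a right part $I_t''$ of length $m-l$. Call $t$ *bad for $I$* if $(\eta_{t+j})_{j\in\mathbb Z}$ belongs to $\Gamma_l^-\cup\Gamma_{m-l}^+$, and *good* otherwise. This depends only on the $\eta_j$ with $j\in I$. As the events $\Gamma_l^\pm$ increase with $l$, a cut that is bad for a subinterval of $I$ is bad for $I$. So the number $\kappa(I)$ of bad cuts satisfies
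$$
\kappa(I)\ge\kappa(I_t')+\kappa(I_t''),\qquad \mathbb E\kappa(I)\le C\gamma m. \tag{6}
$$

Call the cut *central* if $m/3\le l\le2m/3$. For $m\ge2$ there are at least $m/4$ central cuts. Let $p(I)$ be the proportion of them that are bad, and define $V_I$ as follows.

- If $I=\{j\}$, then $V_I=\eta_j$.
- If $m\ge2$ and $p(I)>1/10$, then $V_I=0$.
- Otherwise, $V_I$ is the average of $V_{I_t'}+V_{I_t''}$ over the good central cuts $t$.

By induction, $V_I$ is a bounded odd function of $(\eta_j)_{j\in I}$. Therefore $\mathbb EV_I=0$. Its distribution depends only on $m$.

**Step 2. The discarded part.** We claim that
$$
\Big|\sum_{j\in I}\eta_j-V_I\Big|_*\le40\,b\,\kappa(I).
$$
This is clear for $m=1$. If $p(I)>1/10$, then $\kappa(I)\ge m/40$, while the left side is at most $bm$. In the remaining case the claim follows by induction, from the convexity of the seminorm and the first part of (6). The second part of (6) now gives the first assertion of the lemma, with $V=V_{\{1,\dots,m\}}$.

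**Step 3. The moment recursions.** Put
$$
x_m=\frac{\mathbb E\|V_I\|_H^2}m,\qquad y_m=\frac{(\mathbb E\|V_I\|_H^4)^{1/2}}m,
$$
$$
x_m^*=\max(\sigma^2,x_1,\dots,x_m),\qquad \bar y_m=\max_{m/3\le l\le2m/3}y_l .
$$
Fix a central cut $t$. Write $U'=\|V_{I_t'}\|_H$ and $U''=\|V_{I_t''}\|_H$, and let $G_t$ be the event that $t$ is good. Apply (4) to the events $\{U'>z\}$ and $\{U''>z\}$, and integrate against $4z^3\,dz$. The product term gives the fourth moment of the minimum of independent copies of $U'$ and $U''$, so
$$
\mathbb E\big[1_{G_t}\min(U',U'')^4\big]\le\mathbb EU'^2\,\mathbb EU''^2+2\theta\big(\mathbb EU'^4+\mathbb EU''^4\big).
$$
Distinguishing whether or not the smaller of $U',U''$ is below one twentieth of the larger, we find
$$
(U'+U'')^4\le\tfrac54(U'^4+U''^4)+21^4\min(U',U'')^4.
$$
Since $l^2+(m-l)^2\le5m^2/9$ for a central cut, the choice of $\theta$ yields
$$
\mathbb E\big[1_{G_t}(U'+U'')^4\big]\le\tfrac{27}{20}\cdot\tfrac59\,m^2\bar y_m^2+Cm^2(x_m^*)^2 .
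$$
By convexity, $\|V_I\|_H^4$ is at most $10/9$ times the average of $1_{G_t}(U'+U'')^4$ over all central cuts. Consequently
$$
y_m\le(5/6)^{1/2}\,\bar y_m+Cx_m^*. \tag{7}
$$

In the same way, $\|V_I\|_H^2$ is at most $1+2p(I)$ times the average of $\|V_{I_t'}+V_{I_t''}\|_H^2$ over all central cuts. The two summands are centered, so Lemma 2.1 gives
$$
\mathbb E\|V_{I_t'}+V_{I_t''}\|_H^2\le m\,x^*_{\lfloor2m/3\rfloor}+C\sqrt\gamma\,m\,\bar y_m .
$$
Also $\mathbb Ep(I)^2\le\mathbb Ep(I)\le C\gamma$. By the Cauchy-Schwarz inequality, the term containing $p(I)$ contributes at most $C\sqrt\gamma\,m\,\bar y_m$. Thus
$$
x_m\le x^*_{\lfloor2m/3\rfloor}+C\sqrt\gamma\,\bar y_m. \tag{8}
$$

**Step 4. Solving the recursions.** Since $3^{1/20}(5/6)^{1/2}<1$, induction in (7) gives $y_m\le y_1m^{-1/20}+Cx_m^*$, with a larger constant. Insert this in (8) and use $\sqrt\gamma\,y_1\le\sigma^2$, to obtain
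$$
x_m\le\big(1+C\sqrt\gamma+Cm^{-1/20}\big)\,x^*_{\lfloor2m/3\rfloor}.
$$
Hence the numbers $M_j=x^*_{\lfloor(3/2)^j\rfloor}$ satisfy $M_0=\sigma^2$ and
$$
M_{j+1}\le\big(1+C\sqrt\gamma+C(2/3)^{j/20}\big)M_j.
$$
Multiplying these inequalities gives $x_m^*\le C\sigma^2m^{C\sqrt\gamma}$. ∎

Write $\bar\alpha(k)=1+\sum_{1\le i<k}\alpha(i)$.

**Theorem 3.3.** *Let $(\xi_i)$ be a strictly stationary sequence in $H$ with mixing coefficients at most $\alpha(k)$, such that $|\xi_i|_*\le1$ and $\|\xi_i\|_H\le B$. There is an absolute constant $C_0$ such that, for $1\le k\le n$,*
$$
\mathbb E\Big|\frac1n\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)\Big|_*\le C_0\left[\alpha(k)+B\sqrt{\frac{\bar\alpha(k)}n}\,\Big(\frac nk\Big)^{C_0\sqrt{\alpha(k)}}\right]. \tag{9}
$$

The essential feature of (9) is that the term $\alpha(k)$ is not multiplied by $B$, which will be large.

*Proof:* Let $\zeta_i=\xi_i-\xi_i'$, where $(\xi_i')$ is an independent copy of the sequence. By Jensen's inequality it is enough to bound $\mathbb E|\sum_{i\le n}\zeta_i|_*$. Lemma 2.1 gives
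$$
\mathbb E\|\zeta_1+\dots+\zeta_l\|_H^2\le CB^2k\bar\alpha(k),\qquad l\le k. \tag{10}
$$
Divide $\{1,\dots,n\}$ into $2m$ consecutive blocks of length $k$, where $m=\lfloor n/(2k)\rfloor$, and a remainder of length less than $2k$. By (10), the remainder contributes at most $CB\sqrt{n\bar\alpha(k)}$.

The sums $\eta_j$ over the odd blocks satisfy the assumptions of Lemma 3.2 with $b=2k$ and $\gamma=2\alpha(k)$. From $\|\eta_j\|_H\le2kB$, (10) and $k\alpha(k)\le\bar\alpha(k)$, we get
$$
\sigma^2\le CB^2k\bar\alpha(k)+C\sqrt{\alpha(k)}\;kB\cdot B\sqrt{k\bar\alpha(k)}\le CB^2k\bar\alpha(k).
$$
Therefore
$$
\mathbb E\Big|\sum_{j=1}^m\eta_j\Big|_*\le Cn\alpha(k)+CB\sqrt{n\bar\alpha(k)}\,(n/k)^{C\sqrt{\alpha(k)}}.
$$
The sum over the even blocks has the same distribution. ∎

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose **(α1)** holds. Let $\delta\in(0,1]$ and $D,b\ge1$ satisfy $n\delta^2\ge Dv(\delta)$ and $B^2\le bD^{1-\delta^{1/3}}$. Then the left side of (9) is at most $C\sqrt b\,\delta$.*

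*Proof:* The left side never exceeds $2$, so we may suppose $\delta$ small enough that $\tau=C_0\sqrt\delta$ satisfies $2\tau\le\delta^{1/3}$. Take $k=k_\delta$. Then $\alpha(k)\le\delta$ and $\bar\alpha(k)\le v(\delta)$, and (1) gives $k\le n$. As $\tau\le1/2$, replacing $n$ by $Dv(\delta)/\delta^2$ can only increase $n^{\tau-1/2}$. Using $v(\delta)\le k$, we obtain
$$
B\sqrt{\frac{v(\delta)}n}\Big(\frac nk\Big)^\tau\le B\delta D^{-1/2}\Big(\frac D{\delta^2}\Big)^\tau\le\sqrt b\,\delta^{1-2\tau}.
$$
Finally, $\delta^{-2C_0\sqrt\delta}$ is bounded on $(0,1]$. ∎

## 4. Minimax rates

### 4.1. Upper bounds

Suppose $\mathcal X$ is totally bounded. We define an estimator that uses neither $\mu$ nor the sequence $a$. It combines histograms by intersecting intervals, as in Goldenshluger, Nemirovski [9], but with lengths determined by the bias instead of the variance.

Let $J=\lceil s^{-1}\log_2n\rceil$. For $0\le j\le J$ choose a maximal set $T_j\subset\mathcal X$ with mutual distances greater than $2^{-j}$. Send each $x\in\mathcal X$ to a nearest point of $T_J$, and each point of $T_{j+1}$ to a nearest point of $T_j$, breaking ties in a fixed order. The fibres of the composed maps $\mathcal X\to T_j$ form nested Borel partitions $\mathcal P_j$. The partition $\mathcal P_j$ has at most $N_{\mathcal X}(2^{-j})$ cells, each of diameter at most $4\cdot2^{-j}$.

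Put $\delta_j=(4\cdot2^{-j})^s$. Let $\bar r_j(x)$ be the mean of the $Y_i$, $1\le i\le n$, such that $X_i$ is in the cell of $\mathcal P_j$ containing $x$, or zero if there are none. Define
$$
I_j(x)=[\bar r_j(x)-2\delta_j,\ \bar r_j(x)+2\delta_j]\cap[0,1].
$$
Take the largest $j\le J$ for which $I_0(x)\cap\dots\cap I_j(x)$ is nonempty, and let $\widetilde r_n(x)$ be the least point of this intersection.

**Theorem 4.1.** *Suppose **(α1)** and **(R1)** hold, $\mathcal X$ is totally bounded and $N_{\mathcal X}$ satisfies **(N1)**. Then, with $C$ depending only on $c_*$,*
$$
\mathbb E\int|\widetilde r_n-r|\,d\mu\le C\varepsilon_n(N_{\mathcal X}).
$$

*Proof:* For a Borel set $A$ put
$$
e(A)=\Big|\frac1n\sum_{i=1}^n1_A(X_i)-\mu(A)\Big|+\Big|\frac1n\sum_{i=1}^nY_i1_A(X_i)-\int_Ar\,d\mu\Big|.
$$
We ignore cells of measure zero, and call $A\in\mathcal P_j$ *wrong* if $e(A)>\delta_j\mu(A)$. If $x$ is in a cell of $\mathcal P_j$ that is not wrong, then $r(x)\in I_j(x)$, by (3) and **(R1)**.

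Fix $j_*\le J$. If no cell of level at most $j_*$ containing $x$ is wrong, then $r(x)$ and $\widetilde r_n(x)$ both lie in $I_{j_*}(x)$, so the error is at most $4\delta_{j_*}$. Otherwise let $j$ be the first wrong level. For $j\geq1$ the same reasoning bounds the error by $4\delta_{j-1}\le8\delta_j$, and for $j=0$ the bound $8\delta_j$ is trivial. The first wrong cells are disjoint unions of cells of $\mathcal P_{j_*}$, and $e$ is subadditive. Hence
$$
\int|\widetilde r_n-r|\,d\mu\le4\delta_{j_*}+8\sum_{A\in\mathcal P_{j_*}}e(A). \tag{11}
$$

Let $\delta=2\varepsilon_n(N_{\mathcal X})$ and $h=\delta^{1/s}$. If $c_*h>1$ the result is trivial. Otherwise choose $j_*\geq0$ with $c_*h\le2^{-j_*}<2c_*h$. Then $\delta_{j_*}\le8c_*\delta$, and $j_*\le J$ because $\delta\ge n^{-1/2}$.

Let $q\le N_{\mathcal X}(c_*h)$ be the number of cells of $\mathcal P_{j_*}$. On $\mathbb R^q$ take $|u|_*=\sum|u_A|$ and $\|u\|_H^2=q\sum u_A^2$. Apply Corollary 3.4 to the vectors $(1_A(X_i))_A$ and $(Y_i1_A(X_i))_A$, with $B^2=q$, $D=N_{\mathcal X}(h)$ and $b=c_*$. Its two conditions follow from (2) and **(N1)**. So the sum in (11) has expectation at most $C\delta$. ∎

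For the kernel estimators, the volume parameter $\phi$ takes the place of the packing numbers.

**Theorem 4.2.** *Suppose **(α1)**, **(R1)**, **(K1)** and **(D1)** hold, and $N=1/\phi$ satisfies **(N1)**. Let $\delta=2\varepsilon_n(1/\phi)$ and $h=c_*\delta^{1/s}$. If $h\le\min(1,h_0)$, then*
$$
\mathbb E\int|\widehat f_n-\mathbb E\widehat f_n|\,d\mu+\mathbb E\int|\widehat r_n-r|\,d\mu\le C\varepsilon_n(1/\phi),
$$
*where $C$ depends only on $M,c_1,c_2,c_*$.*

*Proof:* Take $H=L^2(\mu)$, let $|\cdot|_*$ be the norm of $L^1(\mu)$, and put
$$
\xi_i(x)=\frac{Y_i}{Mc_2\phi(h)}K\Big(\frac{\|x-X_i\|}h\Big). \tag{12}
$$
Using **(D1)** at the point $X_i$, we have almost surely $|\xi_i|_*\le1$ and $\|\xi_i\|_H^2\le1/(c_2\phi(h))$. Corollary 3.4, with $D=1/\phi(\delta^{1/s})$, gives $\mathbb E\int|\widehat g_n-\mathbb E\widehat g_n|\,d\mu\le C\delta$. Replacing $Y_i$ by $1$ gives the same bound for $\widehat f_n$. The quotient $\mathbb E\widehat g_n/\mathbb E\widehat f_n$ is within $h^s$ of $r$, and $\mathbb E\widehat f_n\ge c_1$. So (3) yields, $\mu$-almost everywhere,
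$$
|\widehat r_n-r|\le h^s+c_1^{-1}\big(|\widehat f_n-\mathbb E\widehat f_n|+|\widehat g_n-\mathbb E\widehat g_n|\big), \tag{13}
$$
and the result follows. ∎

### 4.2. Lower bounds and the minimax risk

The least favourable samples repeat an observation for a random length of time, a familiar device in counterexamples for mixing sequences (see Doukhan, Massart, Rio [7]). We perturb the distribution of each observation in proportion to this length.

**Lemma 4.3.** *Let $P_0$ be a probability measure on a Polish space. Let $\psi_1,\dots,\psi_q$ be measurable functions such that the sets $\{\psi_j\ne0\}$ are disjoint and*
$$
|\psi_j|\le1,\qquad\int\psi_j\,dP_0=0,\qquad P_0(\psi_j\ne0)\le1/q.
$$
*Suppose $\delta\in(0,1]$ and $n\delta^2\le qv(\delta)$. Then there are $\Delta\in[\delta/16,\delta/8]$ and, for each $e\in\{-1,1\}^q$, a strictly stationary sequence $(Z_t)$, such that:*

(a) *$Z_t$ has density $1+\Delta\sum_je_j\psi_j$ with respect to $P_0$;*

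(b) *its absolute regularity coefficients, and hence its strong mixing coefficients, are at most $a(k)$;*

(c) *changing one coordinate of $e$ changes the distribution of $(Z_1,\dots,Z_n)$ by at most $1/2$ in total variation.*

*Proof:* Let $\tilde a(i)=a(i)1_{\{i<k_\delta\}}$. Define a random variable $L\in\{1,\dots,k_\delta\}$ by
$$
\mathrm P(L=l)=\frac{\tilde a(l-1)-\tilde a(l)}{2l},\qquad l\ge2,
$$
with the remaining mass at $1$. Then $\mathbb E(L1_{\{L>i\}})=\tilde a(i)/2$ for $i\ge1$. Summing $\mathbb E(L1_{\{L>i\}})$ over $i\ge0$ gives $\mathbb EL^2\ge v(\delta)/2$. Put $\lambda=\delta/(8\mathbb EL^2)$. By (1), $\lambda L\le1/4$.

Let $(L_i,W_i)$, $i\in\mathbb Z$, be independent pairs, where $L_i$ is distributed as $L$ and, given $L_i$, the variable $W_i$ has density $1+\lambda L_i\sum_je_j\psi_j$. Say that $i$ *covers* $t$ if $L_i\ge2$ and $i\le t<i+L_i$. Let $i(t)$ be the largest index covering $t$, or $i(t)=t$ if there is none. Put $Z_t=W_{i(t)}$.

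The expected number of indices covering $0$ is $\tilde a(1)/2\le1/2$. By independence, for every $l\ge1$,
$$
\tfrac12\,l\,\mathrm P(L=l)\le\mathrm P(L_{i(0)}=l)\le l\,\mathrm P(L=l).
$$
This gives (a), with $\Delta=\lambda\mathbb EL_{i(0)}$.

The probability that some $i\le0$ covers $k\geq1$ is at most $\mathbb E(L-k)^+\le a(k)/2$. Outside this event, $(Z_t)_{t\ge k}$ coincides with a function of $(L_i,W_i)_{i\ge1}$, which is independent of $(Z_t)_{t\le0}$. So the joint distribution of the past and the future is within $a(k)$, in total variation, of the product of its marginals. This is (b).

For (c), condition on the sequence $(L_i)$, whose distribution does not involve $e$. The sample is then a function of the $W_i$ with $2-L_i\le i\le n$. When one coordinate of $e$ changes, each of these contributes to the Kullback-Leibler divergence at most its $\chi^2$ divergence, which is at most $6\lambda^2L_i^2/q$. The total divergence is therefore at most
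$$
\frac{6\lambda^2}q\,\mathbb E\big[(n+L)L^2\big]\le\frac6q\Big(\frac{n\delta^2}{64\,\mathbb EL^2}+\frac\delta{32}\Big)\le\frac38 .
$$
Pinsker's inequality completes the proof. ∎

We use Assouad's argument (see Tsybakov [18], Chapter 2) in the following form. Suppose that changing $e_j$ changes the function to be estimated by $\rho$ in $L^1$ norm on a set $A_j$, and that the $A_j$ are disjoint. By (c) and the triangle inequality, the expected errors on $A_j$ under two such neighbouring hypotheses add up to at least $\rho/2$. Averaging over $e$ and summing over $j$, the maximal risk of any estimator is at least $q\rho/4$.

Define
$$
\mathcal R_n(\mathcal X,a)=\inf_{r_n}\ \sup\ \mathbb E\int|r_n-r|\,d\mu.
$$
The infimum is over all estimators based on $n$ observations. The supremum is over all strictly stationary sequences in $\mathcal X\times[0,1]$ satisfying **(α1)** and **(R1)**, and so includes the choice of $\mu$. The following is our main result.

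**Theorem 4.4.** *Suppose $\mathcal X$ is nonempty and totally bounded, $s\in(0,1]$, and $N_{\mathcal X}$ satisfies **(N1)**. There is $C$, depending only on $c_*$, such that for every $n$ and every nonincreasing sequence $a$ in $[0,1]$ with limit zero,*
$$
\frac1{128}\,\varepsilon_n(N_{\mathcal X})\le\mathcal R_n(\mathcal X,a)\le C\varepsilon_n(N_{\mathcal X}).
$$
*The upper bound is attained by $\widetilde r_n$, which does not depend on $a$.*

*Proof:* The upper bound is Theorem 4.1. For the lower bound let $\delta=\varepsilon_n(N_{\mathcal X})/2$ and $q=N_{\mathcal X}(\delta^{1/s})$, so that $n\delta^2<qv(\delta)$. Choose $x_1,\dots,x_q\in\mathcal X$ with mutual distances greater than $\delta^{1/s}$. Apply Lemma 4.3 with $P_0$ uniform on $\{x_1,\dots,x_q\}\times\{0,1\}$ and $\psi_j(x,y)=(2y-1)1_{\{x=x_j\}}$.

Then $\mu$ is uniform on the $x_j$, and $r(x_j)=(1+\Delta e_j)/2$. As $\Delta\le\delta$, the function $\min\{1,\min_j(r(x_j)+\|x-x_j\|^s)\}$ extends $r$ to $\mathcal X$ and satisfies **(R1)**. Assouad's argument applies with $\rho=\Delta/q$, and gives a risk of at least $\Delta/4\ge\delta/64$. ∎

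The same formula holds for densities, with any order of smoothness.

**Theorem 4.5.** *Let $s>0$ and $N(h)=\max(1,h^{-d})$. Consider the strictly stationary sequences in $\mathbb R^d$ satisfying **(α1)** whose marginal density vanishes outside $[0,1]^d$ and has Hölder norm of order $s$ on $\mathbb R^d$ at most $M_0$. If $M_0$ is large enough in terms of $s$ and $d$, the minimax $L^1$ risk for the density lies between two positive multiples of $\varepsilon_n(N)$. The constants depend only on $s,d,M_0$.*

*Proof:* For the upper bound we may suppose $\delta=2\varepsilon_n(N)\le1$. Use the ordinary kernel estimator with $h=\delta^{1/s}$ and a bounded kernel $K_0$ of order $\lceil s\rceil$ supported in $[-1,1]^d$. The integrated bias is at most $C\delta$. On $[-1,2]^d$ take $|u|_*=\int|u|$, $\|u\|_H^2=3^d\int u^2$ and
$$
\xi_i(x)=h^{-d}K_0\big((x-X_i)/h\big)\Big/\int|K_0|.
$$
We may take $B^2=CD$, with $D=\delta^{-d/s}$. Since $D^{\delta^{1/3}}$ is bounded, Corollary 3.4 bounds the stochastic error by $C\delta$.

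For the lower bound let $\delta=\varepsilon_n(N)/2$. Let $P_0$ have a smooth density $f_0$, supported in $[0,1]^d$ and equal to $1$ on $[1/4,3/4]^d$. Divide the latter cube into $q=\lceil\delta^{-1/s}\rceil^d$ equal cubes. Fix a smooth nonzero function $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$, and let $\psi_j$ be its copy on the $j$th cube. The densities $f_0+\Delta\sum e_j\psi_j$ given by Lemma 4.3 have Hölder norm bounded in terms of $s$ and $d$. Assouad's argument applies with $\rho=2^{1-d}\Delta q^{-1}\int|\psi|$. ∎

By Lemma 4.3 (b), both theorems remain true if the bound $a(k)$ is imposed on the absolute regularity coefficients. In these problems the weaker notion of mixing therefore costs only a constant factor.

**Corollary 4.6.** *Consider the regression problem of Theorem 4.4.*

(a) *Suppose $N_{\mathcal X}(h)\asymp h^{-d}$ as $h\to0$. Then $\mathcal R_n\asymp n^{-s/(2s+d)}$ if and only if $\sum_ka(k)<\infty$. For $a(k)=k^{-\beta}$,*
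$$
\mathcal R_n\asymp n^{-1/(1+1/\beta+d/s)}\quad(0<\beta<1),\qquad \mathcal R_n\asymp\Big(\frac{\log n}n\Big)^{s/(2s+d)}\quad(\beta=1).
$$
*The same statements hold for the density problem of Theorem 4.5.*

(b) *Suppose $\log N_{\mathcal X}(h)\asymp h^{-p}$ as $h\to0$. Then $\mathcal R_n\asymp(\log n)^{-s/p}$ if and only if $a(k)=O((\log k)^{-s/p})$.*

*Proof:* As $\delta\to0$, $v(\delta)$ increases to $1+\sum_ka(k)$. For $a(k)=k^{-\beta}$ it has order $\delta^{1-1/\beta}$ if $\beta<1$, and $\log(1/\delta)$ if $\beta=1$. Substitution in (2) gives (a).

For (b), the inequality in (2) requires $N_{\mathcal X}(\delta^{1/s})\le n$, so $\varepsilon_n\ge c(\log n)^{-s/p}$. If $\delta<a(n)$, then $v(\delta)>n\delta\ge n\delta^2$, so also $\varepsilon_n\ge a(n)$. This proves necessity. Conversely, suppose the condition on $a$ holds, and take $\delta=C(\log n)^{-s/p}$ with $C$ large. For large $n$, both $k_\delta$ and $N_{\mathcal X}(\delta^{1/s})$ are at most $n^{1/3}$, so $\varepsilon_n\le\delta$. ∎

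## 5. The bandwidths of the independent case

For independent samples, the centered kernel estimators converge as soon as $n\phi(h)\to\infty$. Without its last factor, (9) would imply the same for every strong mixing sample. We now show that this conclusion is governed by the series $\sum_k\alpha(k)/k$. In particular, that factor cannot be omitted.

**Theorem 5.1.** *Suppose **(K1)** and **(D1)** hold and $\sum_k\alpha(k)/k<\infty$. If $h\to0$ and $n\phi(h)\to\infty$, then $\mathbb E\int|\widehat f_n-\mathbb E\widehat f_n|\,d\mu\to0$. If **(R1)** also holds, then $\mathbb E\int|\widehat r_n-r|\,d\mu\to0$.*

*Proof:* Take $\xi_i$ as in (12), with or without the factor $Y_i$, and $B^2=1/(c_2\phi(h))$. Let $S_m=\sum_{i=1}^m(\xi_i-\xi_i')$, where $(\xi_i')$ is an independent copy. By Jensen's inequality and (13), it suffices to prove $\mathbb E|S_n|_*/n\to0$. For $\lambda>0$ put
$$
\Psi(u)=\frac1\lambda\int\big(\sqrt{1+\lambda^2u^2}-1\big)\,d\mu,\qquad\text{so that}\qquad |u|_*-\frac1\lambda\le\Psi(u)\le\min\big(|u|_*,\lambda\|u\|_H^2\big).
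$$
The function $\sqrt{1+y^2}-1$ is a positive mixture of the functions $1-e^{-ty^2}$. Hence it equals $\int(1-\cos ty)\,\pi(dt)$ for a $\sigma$-finite measure $\pi$. Let $\Phi(u)(x,t)=\lambda^{-1/2}(1-e^{it\lambda u(x)})$, an element of $L^2(\mu\otimes\pi)$ regarded as a real Hilbert space. Then
$$
\|\Phi(u)-\Phi(u')\|^2=2\Psi(u-u'),\qquad\Psi(u+u')=\Psi(u)+\Psi(u')-\langle\Phi(u),\Phi(-u')\rangle.
$$

Take $u=S_m$ and $u'=S_{2m}-S_m$. As $u$ and $-u'$ have the same distribution, $\langle\mathbb E\Phi(u),\mathbb E\Phi(-u')\rangle\ge0$. Both $\Phi(u)$ and $\Phi(-u')$ have norm at most $2\sqrt m$. Removing the last $g=\lceil\sqrt m\rceil$ terms from $u$ moves $\Phi(u)$ by at most $2\sqrt g$. So Lemma 2.1 gives
$$
\frac{\mathbb E\Psi(S_{2m})}{2m}\le\frac{\mathbb E\Psi(S_m)}m+C\big(\alpha(\lceil\sqrt m\rceil)+m^{-1/4}\big).
$$
The last term is summable along $m=2^j$. Denote its sum over $j\ge j_0$ by $\tau(j_0)$. Since $\Psi(S_m)\le4\lambda B^2m^2$, for every power of two $m$ we have
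$$
\frac{\mathbb E|S_m|_*}m\le\frac1{\lambda m}+4\lambda B^22^{j_0}+\tau(j_0).
$$
Given $\epsilon\in(0,1)$ and $n$ large, choose such an $m$ with $\epsilon n/2<m\le\epsilon n$, and take $\lambda=1/(B\sqrt n)$. Split $S_n$ into blocks of length $m$ and a shorter remainder. As $B^2/n\to0$, we get $\limsup\mathbb E|S_n|_*/n\le\tau(j_0)+2\epsilon$. Now let $j_0\to\infty$ and $\epsilon\to0$. ∎

The converse uses a Poisson family of null recurrent Markov chains, a type of construction found in Rosiński, Samorodnitsky [16]. We need the covariance identity of Last, Penrose [11]: for square integrable functionals $U,U'$ of a Poisson process with $\sigma$-finite intensity $\nu$,
$$
\mathrm{Cov}(U,U')=\sum_{j\ge1}\frac1{j!}\langle T_jU,T_jU'\rangle_{L^2(\nu^{\otimes j})}. \tag{14}
$$
Here $T_jU(z_1,\dots,z_j)$ is the expected $j$-fold difference of $U$ under the addition of the points $z_1,\dots,z_j$.

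**Theorem 5.2.** *Suppose $\sum_ka(k)/k=\infty$ and $k^{1/4}a(k)$ is nondecreasing. There is a sequence $w_n=o(n)$ with the following property. For every $\mu$ and $K$ satisfying **(K1)** and **(D1)**, there is a strictly stationary sequence with marginal $\mu$, satisfying **(α1)**, such that*
$$
\liminf_n\ \mathbb E\int|\widehat f_n-\mathbb E\widehat f_n|\,d\mu\ge c_1/2
$$
*whenever $h\le h_0$ and $w_n\phi(h)\to0$.*

If $\phi$ is continuous with limit zero at the origin, some of these bandwidths satisfy $n\phi(h)\to\infty$. The theorem applies, for example, to $a(k)=4/(4+\log k)$.

*Proof:* We construct the sequence, bound the correlation along one chain, and pass to the Poisson family.

**Step 1. The construction.** Let $\epsilon(m)=ca(m)$, where $c\le1/4$ is a small absolute constant. Define a positive integer variable $T$ by $\mathrm P(T=m\mid T\ge m)=\epsilon(m)/m$, and put $F(m)=\mathrm P(T>m)$. Then $F(m)\to0$ and, for $1\le m\le k$,
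$$
F(m-1)\le CF(k)(k/m)^{1/3},\qquad\epsilon(m)\le\epsilon(k)(k/m)^{1/4}. \tag{15}
$$
Consider the chain $(G_t)$ that moves from $j\geq0$ to $0$ with probability $\epsilon(j+1)/(j+1)$, and otherwise to $j+1$. The weights $F(j)$ are invariant. Let $\Lambda$ be the corresponding stationary $\sigma$-finite measure on two-sided paths.

Take a Poisson process of pairs (path, mark) with intensity $\nu=\Lambda\otimes\mu$. Given this process, and independently for each $t$, let $X_t$ be the mark of a path chosen uniformly among those with $G_t=0$. If there is none, draw $X_t$ afresh from $\mu$. This sequence is stationary with marginal $\mu$, and $X_t$ is a mark with probability $1-e^{-1}$.

The expected number of paths that vanish at some time in $\{1,\dots,n\}$ is $w_n=\sum_{0\le j<n}F(j)=o(n)$. Let $A$ be the union of the closed balls of radius $h$ around their marks. By **(D1)**,
$$
\mathbb E\int_A\widehat f_n\,d\mu\ge c_1(1-e^{-1}),\qquad\mathbb E\int_A(\mathbb E\widehat f_n)\,d\mu\le Mc_2^2\,w_n\phi(h)\longrightarrow0 .
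$$
It remains to verify **(α1)**.

**Step 2. One chain.** Fix $k\geq1$. Let $k+R$ be the first zero of the path at or after time $k$, and put $\omega(j)=(j+k)^{-1/2}$. We claim that
$$
\mathbb E\big(\omega(R)\mid G_0=j\big)\le\rho\,\omega(j),\qquad\text{where }\rho=C\epsilon(k). \tag{16}
$$
Suppose $j\ge k$. The first positive zero occurs at $t$ with probability at most $\epsilon(k)/(j+t)$, and then $\omega(R)\le t^{-1/2}$. Summing over $t$ gives at most $C\epsilon(k)j^{-1/2}$, as required.

Suppose $j<k$. Since $\epsilon(m)/m$ decreases, the chain is stochastically monotone, and $Q(i)=\mathbb E(\omega(R)\mid G_{k-1}=i)$ is nonincreasing. Moreover, started at $0$, the chain increases stochastically with time. Hence the left side of (16) is at most
$$
\frac1k\sum_{t=0}^{k-1}\mathbb E\big(Q(G_t)\mid G_0=0\big)\le\frac1{kF(k)}\sum_{i=0}^{k-1}F(i)Q(i),
$$
because the expected number of zeros in $\{0,\dots,k-1\}$ is at most $1/F(k)$. Now $F(i)Q(i)=\sum_{l\ge0}\mathrm P(T=i+1+l)\,\omega(l)$. So the last expression is at most
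$$
\frac1{kF(k)}\sum_{m\ge1}\frac{F(m-1)\epsilon(m)}m\cdot\frac{\min(m,k)}{\max(m,k)^{1/2}}\le C\epsilon(k)k^{-1/2}.
$$
Here we used (15) for $m\le k$, and the monotonicity of $F$ and $\epsilon$ for $m>k$. This proves (16).

Let $\mathcal G^-$ be generated by the mark and the zeros in $(-\infty,0]$, and $\mathcal G^+$ by the mark and the zeros in $[k,\infty)$. Under $\Lambda$ the zeros form a stationary renewal set. Its distribution is invariant under $t\mapsto k-t$, and this reflection exchanges $G_0$ and $R$. So, for $u^\pm\in L^2(\mathcal G^\pm,\nu)$, the Markov property and (16) give
$$
\int|u^-u^+|\,d\nu\le\Big(\int(u^-)^2\frac{\omega(R)}{\omega(G_0)}\,d\nu\Big)^{1/2}\Big(\int(u^+)^2\frac{\omega(G_0)}{\omega(R)}\,d\nu\Big)^{1/2}\le\rho\,\|u^-\|_2\|u^+\|_2 . \tag{17}
$$

**Step 3. The Poisson family.** Choose $c$ so that $\rho\le a(k)\le1$ for every $k$. Let $A^-\in\sigma(X_t,\,t\le0)$ and $A^+\in\sigma(X_t,\,t\ge k)$, and let $U^\pm$ be their conditional probabilities given the Poisson process. By conditional independence,
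$$
\mathrm P(A^-\cap A^+)-\mathrm P(A^-)\mathrm P(A^+)=\mathrm{Cov}(U^-,U^+).
$$
The kernels $T_jU^\pm$ are $(\mathcal G^\pm)^{\otimes j}$-measurable. By (17), the product of the orthogonal projections onto the two spaces $L^2(\mathcal G^\pm,\nu)$ has norm at most $\rho$, so its $j$th tensor power has norm at most $\rho^j\le\rho$. From (14) and the Cauchy-Schwarz inequality,
$$
|\mathrm{Cov}(U^-,U^+)|\le\rho\,(\mathrm{Var}\,U^-\;\mathrm{Var}\,U^+)^{1/2}\le a(k).
$$
Thus **(α1)** holds. ∎
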